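# Conditional Rosenblatt transports in polynomial time from simulations and joint density evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline–online Bayesian inference with tensor trains (TT) relies on an unproved step: that low-rank structure in the joint density of data and parameters, when present, can be found. We give an algorithm that closes this gap using only simulations of the joint law and pointwise evaluations of its density. In time polynomial in the dimension, the grid size, a rank $r$ and the inverse tolerance, it builds a Rosenblatt transport that is afterwards evaluated without the forward model. Up to the tolerance and a logarithmic factor, the expected squared Hellinger error is at most the sum of the $L^1$ distances from the unfoldings of the density to rank $r$. No assumption of incoherence, conditioning, log-concavity or mixing is made. The result covers all densities close to a TT, to a squared TT with arbitrary signs, or to a hidden Markov model. We show that the error bound is optimal up to logarithmic factors. Evaluations alone cannot give such a result, and simulations alone cannot unless noisy parities are efficiently learnable.

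## 1. Introduction

Let $\pi$ be the joint density of data $Y$ and a parameter $\Theta$, and write $X=(Y,\Theta)=(X_1,\dots,X_d)$. Suppose that $p$ approximates $\pi$ and that the one-dimensional conditionals $p(x_{k+1}\mid x_{1:k})$ are available. Inverting their distribution functions gives a triangular map. Fixing its data coordinates gives an approximate posterior sampler for each new observation. This is the **offline–online** strategy of Cui, Dolgov and Zahm [1], who follow [2,3] and take $p\propto g^2$, with $g$ a TT approximation of $\sqrt\pi$.

The analysis in [1] begins once an accurate $g$ is in hand. In practice $g$ comes from TT-cross [4], which is not guaranteed to find an accurate approximation when one exists. This leaves a basic question: *does low-rank structure in the joint density make the offline phase tractable?*

We answer it affirmatively, by using a feature of the conditional setting. A posterior is hard to simulate, but the joint law is easy: draw $\Theta$ from the prior, solve the forward model, and add noise. The joint density is also explicit. So both **simulations** and **evaluations** are available. From polynomially many of each, we construct $p$ with

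$$
\mathbb E\,\mathcal D_{\rm H}(\pi,p)^2\;\le\; C\log\frac{nr}{\tau}\,\Big(\sum_{k=1}^{d-1}\eta_k(r)+d\tau\Big).\tag{1}
$$

Here $n$ is the grid size per coordinate and $\tau$ is a tolerance. The number $\eta_k(r)$ is the $L^1$ distance from $\pi$ to the functions of rank at most $r$ in the two groups of variables $x_{1:k}$ and $x_{k+1:d}$.

The bound (1) is an $L^1$ counterpart of the TT-SVD error bound [4]. It concerns the density itself, and it is attained without reading the whole tensor. It also reaches densities whose square root has no accurate TT approximation of polynomial rank.

The construction has two parts. A backward pass builds a quadrature rule for the trailing variables at every cut. A forward recursion carries an approximate conditional law on the nodes of these rules. Its cores are nonlinear: each solves a convex program, designed so that the Kullback–Leibler (KL) error grows only additively along the train.

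The closest earlier result is due to Liu and Moitra [5], who build on Kakade, Krishnamurthy, Mahajan and Zhang [6]. They learn any distribution with exactly low-rank unfoldings in polynomial time, given an oracle that samples the remaining coordinates conditionally on any prefix. In Bayesian inference, that oracle is the posterior sampler one is trying to build. We remove the oracle and allow arbitrary deviations from low rank, and we recover their theorem in Remark 3. The idea of stabilizing a sketched low-rank predictor by a KL projection is theirs. We also use the nested index sets of TT-cross, sensitivity sampling [7], unbiased sequential resampling [8] and a nuclear norm relaxation of rank [9].

Other guarantees concern the $L^2$ geometry or need further hypotheses. Error bounds for cross interpolation assume good pivots [10]. The active learning method of [11] assumes accurate empirical principal subspaces, and its constants are exponential in the depth of the tree. Sketching from samples is analyzed under structural conditions such as the Markov property [12]. Agnostic learners for matrix product states use copies of a quantum state [13,14].

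Section 2 states the main theorem. Section 3 describes the backward pass. Section 4 describes the forward recursion and proves the theorem. Section 5 treats continuous densities and posterior inference. Section 6 gives examples and lower bounds. The remaining proofs are in the Appendix.

## 2. From low-rank unfoldings to the conditional transport

### 2.1 Setting

Until Section 5, $\pi$ is a probability density on the grid $[n]^d$, where $[n]=\{1,\dots,n\}$ and $n,d\ge2$. We write

$$
\mathcal D_{\rm H}(\pi,p)^2=\tfrac12\|\sqrt\pi-\sqrt p\|_2^2,\qquad \mathrm{TV}(\pi,p)=\tfrac12\|\pi-p\|_1 .
$$

We use the standard inequalities $\mathcal D_{\rm H}^2\le\mathrm{TV}\le\sqrt2\,\mathcal D_{\rm H}$ and $2\mathcal D_{\rm H}^2\le\mathcal D_{\rm KL}$.

The $k$-th *unfolding* of a function on $[n]^d$ is the matrix with rows indexed by prefixes $x_{1:k}$ and columns indexed by suffixes $x_{k+1:d}$. Define

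$$
\eta_k(r)=\min\{\|\pi-q\|_1:\ \text{the $k$-th unfolding of $q$ has rank at most } r\}.
$$

The minimizer may change sign and may depend on $k$.

The algorithm can draw independent samples from $\pi$. It can also evaluate a function $f\ge0$ at any point, and we put $\delta=\|f-\pi\|_1$. Exact evaluations correspond to $\delta=0$. A positive $\delta$ accounts for discretization or for a surrogate model.

Running times count arithmetic operations and calls to polynomial-time solvers for linear and semidefinite programs. We do not track rounding errors.

### 2.2 Main result

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given an integer $r\ge1$ and $\tau\in(0,\frac12]$, the algorithm uses a number of samples, evaluations and operations that is polynomial in $d,n,r,1/\tau$. It returns a description of a positive density $p$ such that, for every $\pi$ and $f$,*

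$$
\mathbb E\,\mathcal D_{\rm H}(\pi,p)^2\le C\log\frac{nr}{\tau}\Big(\sum_{k=1}^{d-1}\eta_k(r)+d(\delta+\tau)\Big).
$$

*Every conditional $p(\cdot\mid x_{1:k})$ can be computed from this description in polynomial time, without access to $\pi$ or $f$.*

The theorem applies in particular to the following densities.

- **Tensor trains.** If $\pi$ is within $\eta$ in $L^1$ of a TT of rank $r$, as in [3], then $\eta_k(r)\le\eta$ for all $k$.
- **Squared tensor trains.** If $q\propto g^2$ is a density and $g$ has TT rank $\varrho$, as in [1,2], then $\eta_k(\varrho^2)\le2\sqrt2\,\mathcal D_{\rm H}(\pi,q)$. The function $g$ may change sign.
- **Latent variable models.** If the prefix and the suffix are conditionally independent given a variable with $r$ values, then $\eta_k(r)=0$. This includes all hidden Markov models with $r$ states and all mixtures of $r$ product densities.
- **Slow decay.** Suppose $\eta_k(r)\le Ar^{-a}$ for all $k$ and $r$, with any fixed $a>0$, and $\delta=0$. Then accuracy $\varepsilon$ is reached at a cost polynomial in $d,n,A,1/\varepsilon$.

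**Remark 1.** The variable ordering is taken as given, and the output is not a linear TT. The exponents that we obtain are large (Section 3.2). Thus the theorem establishes tractability, and we do not claim that the algorithm competes with TT-cross in practice.

## 3. Backward construction of quadrature rules

We fix

$$
R=\Big\lceil \frac{4r^2}{\tau^3}\Big\rceil,\qquad N=\Big\lceil \frac{R^2}{\tau^2}\Big\rceil,\qquad M=\Big\lceil \frac{RnN}{\tau^2}\log\frac{3R}{\tau}\Big\rceil,\qquad \Lambda=\log(RnN).
$$

Then $1\le\Lambda=O(\log(nr/\tau))$ and $e^{-\Lambda}\le\tau$. We assume from now on that $f>0$. This is achieved by adding $\tau n^{-d}$ to $f$, which increases $\delta$ by at most $\tau$.

### 3.1 Subspaces in $\ell^1$

Let $I$ be an index set with $|I|\le nN$. For a subspace $F\subset\mathbb R^I$, define

$$
\operatorname{dist}(w,F)=\min_{z\in F}\|w-z\|_1,\qquad \sigma_i(F)=\max\{|z_i|: z\in F,\ \|z\|_1\le1\}.
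$$

Each *sensitivity* $\sigma_i(F)$ is the value of a linear program. By Auerbach's lemma, $F$ has a basis $(e^a)$ with $\|e^a\|_1=1$ and $|c_a|\le\|\sum_b c_be^b\|_1$ for all coefficients $c$. Hence $\sigma_i(F)\le\sum_a|e^a_i|$, and

$$
\sum_i\sigma_i(F)\le\dim F.\tag{2}
$$

Suppose that $F$ contains the constant vectors and $\dim F\le R$. Then $\sigma_i(F)\ge1/|I|$, so the probability vector $\nu\propto\sigma(F)$ satisfies

$$
\nu_i\ge e^{-\Lambda},\qquad |z_i|\le R\,\|z\|_1\,\nu_i\quad\text{for all } z\in F.\tag{3}
$$

**Lemma 1.** *Let $(w^m,b^m)$, $m=1,\dots,M$, be independent copies of a pair $(w,b)$, where $w$ is a positive probability vector on $I$ and $b\in[0,1]$. Put $\mathcal R(F)=\mathbb E[b\operatorname{dist}(w,F)]$. From these pairs one can compute, in polynomial time, a subspace $\widehat F$ that contains the constants, has dimension at most $R$, and satisfies*

$$
\mathbb E\,\mathcal R(\widehat F)\le \mathcal R(F^*)+8\tau
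$$

*for every fixed subspace $F^*$ of dimension at most $r$.*

The proof is in Appendix A. The leading constant does not depend on $r$, which is what allows slow decay in Theorem 1.

### 3.2 Nested rules

A *rule* at cut $k$ consists of suffixes $s_{k,j}\in[n]^{d-k}$ and weights $\omega_{k,j}>0$, for $j\in[N_k]$. At cut $d$ we take $N_d=1$, the empty suffix and the weight one. For $1\le k<d$ we take $N_k=N$.

The rule at cut $k+1$ gives an *extended rule* at cut $k$. It is indexed by $I_k=[n]\times[N_{k+1}]$, and the index $i=(a,j)$ carries the suffix $\bar s_{k,i}=(a,s_{k+1,j})$ and the weight $\bar\omega_{k,i}=\omega_{k+1,j}$.

For a prefix $x\in[n]^k$, the two rules define the vectors

$$
v_k(x)_j=\omega_{k,j}\,f(x,s_{k,j}),\qquad \bar v_k(x)_i=\bar\omega_{k,i}\,f(x,\bar s_{k,i}).
$$

We denote their sums by $Z_k(x)$ and $\bar Z_k(x)$, and their normalized versions by $w_k(x)$ and $\bar w_k(x)$. By construction,

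$$
\bar v_k(x)_{(a,j)}=v_{k+1}(x,a)_j,\qquad \bar Z_k(x)=\sum_aZ_{k+1}(x,a),\qquad Z_d=f.\tag{4}
$$

Finally, $\beta_k(x)=\min\{1,Z_k(x)/\bar Z_k(x)\}$ is the fraction of the mass of $x$ that survives the passage from the extended rule to the rule.

> **Algorithm 1 (offline phase).** For $k=d-1,\dots,1$:
>
> 1. Draw new samples $X^1,\dots,X^M$ from $\pi$. Compute $w^m=\bar w_k(X^m_{1:k})$ and $b^m=\prod_{l=k+1}^{d-1}\beta_l(X^m_{1:l})$.
> 2. Compute a subspace $F_k\subset\mathbb R^{I_k}$ from these pairs by Lemma 1, and set $\nu_k\propto\sigma(F_k)$.
> 3. Draw $i_{k,1},\dots,i_{k,N}$ independently from $\nu_k$. For $i=i_{k,j}$, set $s_{k,j}=\bar s_{k,i}$ and $\omega_{k,j}=\bar\omega_{k,i}/(N\nu_{k,i})$.
>
> Return all $F_k$, $\nu_k$ and $i_{k,j}$, and the vector $\bar w_0$ of the empty prefix.

The weights $b^m$ discard mass that earlier steps have already lost. Without them, that mass would be charged again in each fit, and the error bound would grow geometrically with $d$.

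Algorithm 1 uses at most $dM=\widetilde O(dnr^6\tau^{-13})$ samples and at most $d^2MnN=\widetilde O(d^2n^2r^{10}\tau^{-21})$ evaluations. It depends on a positive $f$ only through ratios, so no normalizing constant is needed in that case.

## 4. Forward recursion with entropic cores

### 4.1 Lifting a law to the extended rule

Fix a cut and drop the index $k$. Given a positive probability vector $u$ on the $N$ retained nodes, we must produce one on all of $I$. Interpolation within $F$ may amplify the existing $\ell^1$ error at every cut, so we use a convex program instead.

Define

$$
\psi(t)=\max_{|g|\le\Lambda}\,(gt-e^g),\qquad t\in\mathbb R.
$$

This function is convex, continuously differentiable and $\Lambda$-Lipschitz. The maximizer is $\psi'(t)$, the logarithm of $t$ after clipping $t$ to $[e^{-\Lambda},e^\Lambda]$.

Set $h_j=\max\{\log(Nu_j),-\Lambda\}$. On the polytope $B=\{z\in F:\|z\|_1\le2\}$, consider the concave function

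$$
\Phi(z)=\frac1N\sum_{j=1}^Nh_j\frac{z_{i_j}}{\nu_{i_j}}-\sum_{i\in I}\nu_i\,\psi\Big(\frac{z_i}{\nu_i}\Big).
$$

By a fixed deterministic procedure, find $z^*\in B$ such that

$$
\langle\nabla\Phi(z^*),z-z^*\rangle\le\tau\quad\text{for all }z\in B.\tag{5}
$$

The gradient of $\Phi$ is $e^{2\Lambda}$-Lipschitz from $\ell^1$ to $\ell^\infty$. The Frank–Wolfe method therefore finds such a point by solving $O(e^{2\Lambda}/\tau)$ linear programs [15]. We define the probability vector $\operatorname{Lift}(u)$ by

$$
\operatorname{Lift}(u)_i\;\propto\;\nu_i\exp\psi'(z^*_i/\nu_i).
$$

**Lemma 2.** *Let $F$ contain the constants and have dimension at most $R$. Let $i_1,\dots,i_N$ be independent draws from $\nu\propto\sigma(F)$. For a positive probability vector $\bar w$ on $I$, put*

$$
\zeta=\frac1N\sum_j\frac{\bar w_{i_j}}{\nu_{i_j}},\qquad w_j=\frac{\bar w_{i_j}}{N\nu_{i_j}\zeta}.
$$

*There are nonnegative random variables $\kappa$ and $\xi(\bar w)$, with*

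$$
\mathbb E\kappa\le8\Lambda\tau,\qquad\mathbb E\,\xi(\bar w)\le2\operatorname{dist}(\bar w,F)+2\tau,
$$

*such that for every outcome of the draws, every $\bar w$ and every $u$,*

$$
|1-\zeta|\le\xi(\bar w),\qquad \mathcal D_{\rm KL}(\bar w\,\|\operatorname{Lift}(u))\le\mathcal D_{\rm KL}(w\,\|\,u)+4\Lambda\,\xi(\bar w)+2\kappa+3\tau .
$$

The proof is in Appendix B. The essential point is that the incoming error $\mathcal D_{\rm KL}(w\|u)$ has coefficient one.

### 4.2 The approximate density

> **Algorithm 2 (conditionals of $p$).** Set $\bar u_0=\bar w_0$. For $k=0,\dots,d-1$:
>
> 1. Set $p(a\mid x_{1:k})=\sum_j(\bar u_k)_{(a,j)}$ for $a\in[n]$.
> 2. Read or draw $x_{k+1}$, and set $(u_{k+1})_j=(\bar u_k)_{(x_{k+1},j)}/p(x_{k+1}\mid x_{1:k})$.
> 3. If $k+1<d$, set $\bar u_{k+1}=\operatorname{Lift}_{k+1}(u_{k+1})$.

The states $u_k$ and $\bar u_k$ are deterministic functions of $x_{1:k}$ and of the output of Algorithm 1. The conditionals thus define a positive density $p$, and computing them requires no evaluation of $f$.

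### 4.3 Proof of Theorem 1

Only the error bound remains to be proved. The symbol $\mathbb E$ refers to the randomness of Algorithm 1. Let $\kappa_k$ and $\xi_k(x)=\xi(\bar w_k(x))$ be given by Lemma 2 at cut $k$. For $\bar w=\bar w_k(x)$, the quantities in that lemma are $\zeta=Z_k(x)/\bar Z_k(x)$ and $w=w_k(x)$. In particular,

$$
1-\beta_k(x)\le\min\{1,\xi_k(x)\}.\tag{6}
$$

**Step 1: the rules are unbiased.** For each fixed function $h$ on $[n]^{d-k}$, with $0\le k<d$,

$$
\mathbb E\sum_{i\in I_k}\bar\omega_{k,i}\,h(\bar s_{k,i})=\sum_sh(s).\tag{7}
$$

This is an identity for $k=d-1$. It follows for smaller $k$ by induction, because step 3 of Algorithm 1 preserves the conditional expectation of every weighted sum.

**Step 2: the error at one cut.** For $x\in[n]^k$, let

$$
\lambda_k(x)=\sum_s\pi(x,s)\prod_{l=k+1}^{d-1}\beta_l,
$$

where $\beta_l$ is evaluated at the first $l$ coordinates of $(x,s)$. This measure has mass at most one. Define $\lambda_k^\circ$ in the same way with $\min\{\pi,f\}$ in place of $\pi$, so that $\|\lambda_k-\lambda_k^\circ\|_1\le\delta$.

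We claim that $\lambda_k^\circ\le\bar Z_k$. This is clear for $k=d-1$. For smaller $k$, induction and (4) give

$$
\lambda^\circ_k(x)=\sum_a\beta_{k+1}(x,a)\lambda^\circ_{k+1}(x,a)\le\sum_aZ_{k+1}(x,a)=\bar Z_k(x).
$$

Let $q$ attain $\eta_k(r)$. The vectors $\bar q(x)=(\bar\omega_{k,i}\,q(x,\bar s_{k,i}))_{i\in I_k}$ span a space $F^*$ of dimension at most $r$. Moreover,

$$
\operatorname{dist}(\bar w_k(x),F^*)\le\min\Big\{1,\frac{\|\bar v_k(x)-\bar q(x)\|_1}{\bar Z_k(x)}\Big\}.
$$

Together with the claim and (7), this yields

$$
\mathbb E\sum_x\lambda_k(x)\operatorname{dist}(\bar w_k(x),F^*)\le\delta+\mathbb E\sum_x\|\bar v_k(x)-\bar q(x)\|_1=\delta+\|f-q\|_1\le\eta_k(r)+2\delta.
$$

The objects $\lambda_k$, $\bar w_k$ and $F^*$ are determined by the iterations $l>k$. Given those iterations, the pairs drawn at cut $k$ satisfy the hypotheses of Lemma 1, with

$$
\mathcal R(F)=\sum_x\lambda_k(x)\operatorname{dist}(\bar w_k(x),F).
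$$

We apply Lemma 1, and then Lemma 2 conditionally on $F_k$. For

$$
\Xi=\sum_{k=1}^{d-1}\sum_x\lambda_k(x)\min\{1,\xi_k(x)\},
$$

we obtain

$$
\mathbb E\,\Xi\le\sum_{k=1}^{d-1}\big(2\eta_k(r)+4\delta+18\tau\big).\tag{8}
$$

**Step 3: an intermediate density.** Let $\widetilde\pi$ be the density with conditionals $\widetilde\pi(a\mid x)=Z_{k+1}(x,a)/\bar Z_k(x)$ for $x\in[n]^k$. Multiplying them gives

$$
\widetilde\pi(x)=\frac{f(x)}{\bar Z_0}\prod_{k=1}^{d-1}\frac{Z_k(x_{1:k})}{\bar Z_k(x_{1:k})},\qquad x\in[n]^d.
$$

Put $\mu=\min\{\pi,f\}\prod_{k=1}^{d-1}\beta_k$. Then $\mu\le\pi$ and $\mu\le\bar Z_0\widetilde\pi$. The identity

$$
1-\prod_k\beta_k=\sum_k(1-\beta_k)\prod_{l>k}\beta_l
$$

and (6) show that $1-\|\mu\|_1\le\delta+\Xi$.

Since $\bar Z_0\ge\|\mu\|_1$, we also have $(1-\bar Z_0)_+\le\delta+\Xi$. By (7), $\mathbb E\bar Z_0=\|f\|_1\le1+\delta$. Therefore

$$
\mathbb E(\bar Z_0-1)_+=\mathbb E(\bar Z_0-1)+\mathbb E(1-\bar Z_0)_+\le2\delta+\mathbb E\,\Xi.
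$$

Now let $\mu'=\mu/\max\{1,\bar Z_0\}$ and $D=1-\|\mu'\|_1$. We have $\mu'\le\min\{\pi,\widetilde\pi\}$ and $D\le1-\|\mu\|_1+(\bar Z_0-1)_+$. Hence

$$
\mathrm{TV}(\pi,\widetilde\pi)\le D,\qquad\mathbb ED\le3\delta+2\,\mathbb E\,\Xi.\tag{9}
$$

Define $S(x)=\min\{1,\sum_k\xi_k(x_{1:k})\}$. The marginal of $\mu'$ on the first $k$ coordinates is at most $\lambda_k$. Splitting $\widetilde\pi$ into $\mu'$ and a nonnegative remainder of mass $D$ gives

$$
\mathbb E_{\widetilde\pi}S\le\Xi+D,\tag{10}
$$

where $\mathbb E_{\widetilde\pi}$ averages over $x$ only.

**Step 4: telescoping the KL error.** Write

$$
K_k=\mathcal D_{\rm KL}(w_k\|u_k),\qquad \bar K_k=\mathcal D_{\rm KL}(\bar w_k\|\bar u_k),
$$

which are finite functions of $x_{1:k}$. Note that $\bar K_0=0$. By (4) and Algorithm 2,

$$
\bar w_k(x)_{(a,j)}=\widetilde\pi(a\mid x)\,w_{k+1}(x,a)_j,\qquad \bar u_k(x)_{(a,j)}=p(a\mid x)\,u_{k+1}(x,a)_j .
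$$

The chain rule for the KL divergence thus reads

$$
\mathcal D_{\rm KL}\big(\widetilde\pi(\cdot\mid x_{1:k})\,\|\,p(\cdot\mid x_{1:k})\big)=\bar K_k-\mathbb E_{\widetilde\pi}[K_{k+1}\mid x_{1:k}].\tag{11}
$$

Let $T$ be the first $k\in\{1,\dots,d-1\}$ with $\sum_{l\le k}\xi_l(x_{1:l})>1$, and let $T=d$ if there is none. The event $\{k<T\}$ depends only on $x_{1:k}$. Let $\check\pi$ be the density whose conditional given $x_{1:k}$ is that of $\widetilde\pi$ when $k<T$, and that of $p$ otherwise.

The densities $\check\pi$ and $\widetilde\pi$ agree on $\{T=d\}$, and $S=1$ on $\{T<d\}$. So $\mathrm{TV}(\check\pi,\widetilde\pi)\le\mathbb E_{\widetilde\pi}S$. Next we use (11), the inequality $K_T\ge0$, Lemma 2 and $\sum_{1\le k<T}\xi_k\le S$, in this order:

$$
\begin{aligned}
\mathcal D_{\rm KL}(\check\pi\|p)&=\mathbb E_{\widetilde\pi}\sum_{k=0}^{T-1}(\bar K_k-K_{k+1})\le\mathbb E_{\widetilde\pi}\sum_{k=1}^{T-1}(\bar K_k-K_k)\\
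&\le4\Lambda\,\mathbb E_{\widetilde\pi}S+\sum_{k=1}^{d-1}(2\kappa_k+3\tau).
\end{aligned}
$$

**Step 5: conclusion.** The triangle inequality for $\mathcal D_{\rm H}$, with (9) and (10), gives

$$
\begin{aligned}
\mathcal D_{\rm H}(\pi,p)^2&\le2\,\mathrm{TV}(\pi,\check\pi)+\mathcal D_{\rm KL}(\check\pi\|p)\\
&\le2D+(4\Lambda+2)(\Xi+D)+\sum_k(2\kappa_k+3\tau).
\end{aligned}
$$

Taking expectations,

$$
\mathbb E\,\mathcal D_{\rm H}(\pi,p)^2\le12(\Lambda+1)(\delta+\mathbb E\,\Xi)+d(16\Lambda+3)\tau .
$$

The theorem follows from (8) and $\Lambda=O(\log(nr/\tau))$. $\square$

## 5. Online inference

Now let $\pi$ be a positive $C^1$ density on $[0,1]^d$, with the data coordinates placed first. Define $\eta_k(r)$ as the infimum of $\|\pi-q\|_{L^1}$ over sums $q$ of $r$ products of an integrable function of $x_{1:k}$ and an integrable function of $x_{k+1:d}$.

**Corollary 1.** *Let $A\ge\sum_k\|\partial_k\pi\|_{L^1}$ and $n=\max\{2,\lceil A/\tau\rceil\}$. From a number of samples, evaluations and operations polynomial in $d,r,A,1/\tau$, one can build a positive piecewise constant density $p$ that satisfies (1), and*

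$$
\mathbb E\int\mathcal D_{\rm H}\big(\pi_{\Theta|Y=y},\,p_{\Theta|Y=y}\big)^2\,\pi_Y(y)\,\mathrm dy\le4C\log\frac{nr}\tau\Big(\sum_{k=1}^{d-1}\eta_k(r)+d\tau\Big).
$$

*For every $y$, the conditional Rosenblatt transport of $p$ and the evidence $p_Y(y)$ can be evaluated in polynomial time without evaluating $\pi$.*

The proof is in Appendix C. Given an observation $y$, Algorithm 2 first reads the grid cells of the data coordinates, and the product of the resulting conditionals gives $p_Y(y)$. It then inverts one increasing, piecewise linear distribution function for each parameter coordinate. This maps uniform variables to independent samples from $p_{\Theta|Y=y}$.

**Remark 2.** By the Cauchy–Schwarz inequality, $\|\partial_k\pi\|_{L^1}\le\sqrt{H_{kk}}$, where $H_{kk}=\int(\partial_k\log\pi)^2\pi$. These are the diagonal entries of the sensitivity matrices of [1] for the uniform reference. The cost thus depends polynomially on those entries and on the rank, and does not involve $\sup\pi$ or $\inf\pi$.

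**Remark 3 (conditional queries).** On the grid, suppose that one can sample from $\pi(\cdot\mid x_{1:k})$ for any prefix of positive probability, as in [5]. Estimate each such conditional, when it is first needed, by the frequencies in $Q$ draws, and store the result. Let $f$ be the product of the estimates, set to zero as soon as one factor vanishes. Replacing one conditional at a time gives $\mathbb E\|f-\pi\|_1\le d\sqrt{n/Q}$. Theorem 1, applied conditionally on $f$, then recovers the polynomial-time result of [5] and extends it to $\eta_k(r)>0$.

## 6. Examples and lower bounds

### 6.1 Hidden point masses

**Proposition 1.** *Let $\ell\le d$, $K$ and $Q$ be positive integers with $n^\ell-1\ge4KQ$. Let $b=\lfloor d/\ell\rfloor$ and $\alpha\in(0,1]$. There is a random density $\pi$ on $[n]^d$ with $\eta_k(2)\le\alpha/b$ for all $k$ and with the following property. Suppose that an algorithm makes at most $Q$ requests for samples or exact evaluations, and that either it requests no samples or $4\alpha Q\le bK$. Then its output satisfies*

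$$
\mathbb E\,\mathcal D_{\rm H}(\pi,p)^2\ge\alpha/25 .
$$

The proof is in Appendix D. There are two consequences.

*The error bound is optimal up to logarithms.* Given a budget $Q$, take $K=4Q$ and $\ell=\lceil\log_n(16Q^2+1)\rceil$, and assume $\ell\le d$. Then $\sum_k\eta_k(2)\le2\ell\alpha$, while the error is at least $\alpha/25$, for any $\alpha\in(0,1]$. For polynomial budgets $\ell$ is logarithmic. So neither the sum over cuts nor the first power of $\eta_k$ in (1) can be improved beyond logarithmic factors, even with unlimited computation.

*Evaluations alone do not suffice.* For $\ell=d$ and $K=\alpha=1$, the construction is a single point mass, which has TT rank one. Any method that only evaluates $\pi$, including TT-cross, then needs order $n^d$ evaluations.

### 6.2 Noisy parities

Samples alone face a known computational obstruction [16]. On $\{0,1\}^d$, consider

$$
\pi(x)=2^{-d}\Big(1+\tfrac12(-1)^{x_d+a\cdot x_{1:d-1}}\Big),
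$$

where $a$ is unknown. This density has TT rank at most two, and its samples are examples of a parity with noise rate $1/4$. If $p$ is accurate, then $p(x_d\mid x_{1:d-1})$ predicts the parity on most inputs, and self-correction recovers $a$. A version of Theorem 1 without evaluations would therefore learn noisy parities in polynomial time.

### 6.3 A density whose square root has large rank

For $y,\theta\in\{-1,1\}^m$, let

$$
\pi(y,\theta)=\frac{\langle y,\theta\rangle^2}{m4^m}.
$$

This is a sum of $m^2$ product functions. So $\eta_k(m^2)=0$ for all $k$, and Theorem 1 reaches accuracy $\varepsilon$ at a cost polynomial in $m$ and $1/\varepsilon$.

The unfolding of $\sqrt\pi$ between $y$ and $\theta$ is a symmetric convolution matrix on the cube. Its eigenvalues are the Fourier coefficients of $t\mapsto|t_1+\dots+t_m|/\sqrt m$, and the $\binom mj$ coefficients of degree $j$ are equal.

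Fix an even $j\ge2$. By the central limit theorem, the sum of their squares tends to the squared $j$-th normalized Hermite coefficient of $|\cdot|$. This limit is

$$
c_j^2=\frac{4\,\mathrm{He}_{j-2}(0)^2}{j!\,\cdot\,2\pi}>0,
$$

where $2\pi$ is the usual constant. By the Eckart–Young theorem, every TT of rank $o(m^j)$ has $L^2$ distance at least $c_j-o(1)$ from $\sqrt\pi$. As $j$ is arbitrary, no rank polynomial in $m$ and $1/\varepsilon$ meets the tolerance required by the single-layer algorithm of [1].

## Appendix A. Proof of Lemma 1

**The procedure.** Let $\rho=M^{-1}\sum_mw^m$. For a matrix $A$ with rows $A^1,\dots,A^M\in\mathbb R^I$, write $\widetilde A^m_i=A^m_i/\sqrt{M\rho_i}$. By the Cauchy–Schwarz inequality,

$$
\frac1M\sum_m\|A^m\|_1\le\|\widetilde A\|_{\rm F}.\tag{12}
$$

Put $\Gamma=2r/\sqrt\tau$ and let $\|\cdot\|_*$ be the nuclear norm. Find a feasible point within $\tau$ of the optimal value of the semidefinite program

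$$
\min_A\ \frac1M\sum_mb^m\|w^m-A^m\|_1\quad\text{subject to}\quad\|\widetilde A\|_*\le\Gamma.\tag{13}
$$

Truncate the singular value decomposition of $\widetilde A$ to $R-1$ terms and undo the scaling. Let $\widehat F$ be spanned by the resulting rows and the constants.

**Empirical error.** Write $\widehat{\mathcal R}(F)=M^{-1}\sum_mb^m\operatorname{dist}(w^m,F)$. Let $z^m$ be a nearest point to $w^m$ in $F^*$, so that $\|z^m\|_1\le2$. By (2), the set

$$
J=\{i:\sigma_i(F^*)>r\rho_i/\tau\}
$$

satisfies $\sum_{i\in J}\rho_i\le\tau$.

Let $A_0$ have rows $z^m$, with the entries in $J$ set to zero. It has rank at most $r$, and its entries in column $i$ are at most $2r\rho_i/\tau$ in absolute value. Thus $\|\widetilde A_0\|_{\rm F}^2\le4r/\tau$ and $\|\widetilde A_0\|_*\le\sqrt r\,\|\widetilde A_0\|_{\rm F}\le\Gamma$. So $A_0$ is feasible in (13), with objective value at most $\widehat{\mathcal R}(F^*)+\tau$.

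The $R$-th singular value of the computed $\widetilde A$ is at most $\Gamma/R$. The discarded part therefore has squared Frobenius norm at most $\Gamma^2/R\le\tau^2$. With (12), this gives

$$
\widehat{\mathcal R}(\widehat F)\le\widehat{\mathcal R}(F^*)+3\tau.\tag{14}
$$

**Generalization.** For a tuple $e=(e^1,\dots,e^R)$ in the unit ball of $\ell^1(I)$, put

$$
\phi_e(w)=\min_{|c_a|\le2}\Big\|w-\sum_ac_ae^a\Big\|_1\in[0,1].
$$

If $e$ is an Auerbach basis of $F$, padded with zeros, then $\phi_e(w)=\operatorname{dist}(w,F)$ for every probability vector $w$. Moving each $e^a$ by at most $\tau/R$ changes $\phi_e$ by at most $2\tau$. The tuples have a net of this radius with at most $(3R/\tau)^{R|I|}$ elements. Hoeffding's maximal inequality on the net gives

$$
\mathbb E\sup_{\dim F\le R}\big(\mathcal R(F)-\widehat{\mathcal R}(F)\big)\le4\tau+\sqrt{\frac{R|I|\log(3R/\tau)}{2M}}\le5\tau.
$$

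Combine this with (14) and $\mathbb E\widehat{\mathcal R}(F^*)=\mathcal R(F^*)$. $\square$

## Appendix B. Proof of Lemma 2

Write $\nu[\cdot]$ for the mean under $\nu$ and $\hat\nu[\cdot]$ for the average over the $N$ draws. For $z\in F$, put $\dot z=z/\nu$. Let $\bar\varphi=\bar w/\nu$ and $\varphi_j=Nw_j=\bar\varphi_{i_j}/\zeta$. Then $\nu[\bar\varphi]=\hat\nu[\varphi]=1$ and $\hat\nu[\bar\varphi]=\zeta$.

Let $z$ be a nearest point to $\bar w$ in $F$, chosen independently of the draws. It belongs to $B$. Define

$$
\xi(\bar w)=\nu\big[|\bar\varphi-\dot z|\big]+\hat\nu\big[|\bar\varphi-\dot z|\big]+\big|\hat\nu[\dot z]-\nu[\dot z]\big|,
$$

$$
\kappa=\sup_{z'\in B}\big|\hat\nu[\psi(\dot z')]-\nu[\psi(\dot z')]\big|.
$$

The triangle inequality gives $|1-\zeta|\le\xi(\bar w)$.

**Expectations.** By (3), every $z'\in B$ has $|\dot z'|\le2R$, and hence $\nu[(\dot z')^2]\le4R$. Thus

$$
\mathbb E\,\xi(\bar w)\le2\operatorname{dist}(\bar w,F)+\sqrt{4R/N}\le2\operatorname{dist}(\bar w,F)+2\tau .
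$$

Let $\epsilon_j$ be independent random signs. We use symmetrization, and the contraction principle [17, Theorem 4.12] for the $\Lambda$-Lipschitz function $\psi-\psi(0)$. They give

$$
\mathbb E\kappa\le4\Lambda\,\mathbb E\sup_{z'\in B}\Big|\frac1N\sum_j\epsilon_j\dot z'_{i_j}\Big|.
$$

Expand $\dot z'$ in an $L^2(\nu)$-orthonormal basis of $\{\dot z'':z''\in F\}$ and apply the Cauchy–Schwarz inequality. The last expectation is then at most $\sqrt{4R}\sqrt{R/N}\le2\tau$. Hence $\mathbb E\kappa\le8\Lambda\tau$.

**The optimality condition.** Let $g=\psi'(\dot z^*)$, so that $\psi(\dot z^*)=g\dot z^*-e^g$. Condition (5) says that

$$
\hat\nu[h\dot z]-\nu[g\dot z]\le\hat\nu[h\dot z^*]-\nu[g\dot z^*]+\tau.
$$

Since $|h_j|\le\Lambda$, the definition of $\psi$ gives $h_jt-\psi(t)\le e^{h_j}$ for all $t$. Also $\hat\nu[e^h]\le1+e^{-\Lambda}\le1+\tau$. Therefore

$$
\begin{aligned}
\nu[e^g]-\nu[g\dot z]+\hat\nu[h\dot z]&\le\hat\nu[h\dot z^*]-\nu[\psi(\dot z^*)]+\tau\\
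&\le\hat\nu[h\dot z^*-\psi(\dot z^*)]+\kappa+\tau\;\le\;1+\kappa+2\tau.
\end{aligned}\tag{15}
$$

**The KL bound.** For $0\le t\le e^\Lambda$ we have

$$
\psi(t)\le t\log t-t\le\psi(t)+\tau.\tag{16}
$$

Indeed, the first inequality is an equality for $t\ge e^{-\Lambda}$, and for smaller $t$ we have $\psi(t)=-\Lambda t-e^{-\Lambda}\ge t\log t-\tau$. Both $\bar\varphi$ and $\varphi$ are at most $e^\Lambda$, the former by (3).

The functions $t\mapsto\psi(t)-g_it$ and $t\mapsto\psi(t)-h_jt$ are $2\Lambda$-Lipschitz. Using $\log t\le t-1$ and (16), and then (15) and the definition of $\kappa$, we get

$$
\begin{aligned}
\mathcal D_{\rm KL}(\bar w\|\operatorname{Lift}(u))&=\nu[\bar\varphi\log\bar\varphi-g\bar\varphi]+\log\nu[e^g]\\
&\le\nu[\psi(\bar\varphi)-g\bar\varphi]+\nu[e^g]+\tau\\
&\le\nu[\psi(\dot z)-g\dot z]+\nu[e^g]+2\Lambda\,\nu\big[|\bar\varphi-\dot z|\big]+\tau\\
&\le1+\hat\nu[\psi(\dot z)-h\dot z]+2\Lambda\,\nu\big[|\bar\varphi-\dot z|\big]+2\kappa+3\tau\\
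&\le1+\hat\nu[\psi(\varphi)-h\varphi]+2\Lambda\Big(\nu\big[|\bar\varphi-\dot z|\big]+\hat\nu\big[|\varphi-\dot z|\big]\Big)+2\kappa+3\tau.
\end{aligned}
$$

By (16) and $h_j\ge\log(Nu_j)$, we have $1+\hat\nu[\psi(\varphi)-h\varphi]\le\mathcal D_{\rm KL}(w\|u)$. Finally, $\hat\nu[|\varphi-\bar\varphi|]=|1-\zeta|\le\xi(\bar w)$, so the sum in parentheses is at most $2\xi(\bar w)$. $\square$

## Appendix C. Proof of Corollary 1

Divide the unit cube into $n^d$ equal cells. Let $\pi_n$ be the vector of cell probabilities and $\bar\pi$ the corresponding piecewise constant density. Samples of $\pi$ give samples of $\pi_n$. Integration over cells preserves the rank bound and contracts the $L^1$ norm, so the quantities $\eta_k(r)$ for $\pi_n$ are at most those for $\pi$.

Draw one uniform point $U\in[0,1]^d$. For $a\in[n]^d$, put $f(a)=n^{-d}\pi\big((a-\mathbf 1+U)/n\big)$. Both $\|\pi-\bar\pi\|_{L^1}$ and $\mathbb E_U\|f-\pi_n\|_1$ are bounded by

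$$
\sum_{\text{cells }\mathcal C}n^d\int_{\mathcal C}\int_{\mathcal C}|\pi(x)-\pi(x')|\,\mathrm dx\,\mathrm dx'\le\frac1n\sum_k\|\partial_k\pi\|_{L^1}\le\tau.
$$

The first inequality follows by changing one coordinate at a time and integrating $\partial_k\pi$ along the corresponding side of the cell.

Apply Theorem 1 to $\pi_n$ conditionally on $U$, and regard its output as a piecewise constant density $p$. Since

$$
\mathcal D_{\rm H}(\pi,p)^2\le\|\pi-\bar\pi\|_{L^1}+2\mathcal D_{\rm H}(\bar\pi,p)^2,
$$

the bound (1) holds after enlarging $C$.

The posterior bound follows as in [1, Appendix A]. The integral in the corollary equals $\mathcal D_{\rm H}(\pi,\pi_Yp_{\Theta|Y})^2$, and

$$
\mathcal D_{\rm H}(\pi,\pi_Yp_{\Theta|Y})\le\mathcal D_{\rm H}(\pi,p)+\mathcal D_{\rm H}(p_Y,\pi_Y)\le2\mathcal D_{\rm H}(\pi,p).\qquad\square
$$

## Appendix D. Proof of Proposition 1

Let $o=(1,\dots,1)$, and choose $b$ disjoint windows of $\ell$ consecutive coordinates. For each window there are $n^\ell-1$ points other than $o$ that agree with $o$ outside it. Among them, fix $K$ disjoint classes of $4Q$ points each. Choose one *hidden point* uniformly and independently from each of the $bK$ classes. Give each hidden point the mass $\gamma=\alpha/(bK)$, and give $o$ the mass $1-\alpha$.

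A cut splits at most one window. After the hidden points of that window are deleted, the unfolding is supported on one row and one column. Hence $\eta_k(2)\le\alpha/b$.

Fix a class. Condition on the other hidden points, on the internal randomness of the algorithm, and on the sequence of mixture components that produce the samples. Under either hypothesis, with probability at least $3/4$ the algorithm is never given a sample from this class.

On that event, consider the run in which every evaluation in the class is answered by zero. This run and its output $p^\circ$ do not depend on the hidden point $v$ of the class. It evaluates at most $Q$ points of the class, and it is the true run unless $v$ is one of them.

If $p=p^\circ$, the class contributes

$$
\big(\sqrt\gamma-\sqrt{p^\circ(v)}\big)^2+\sum_{v'\ne v}p^\circ(v')
$$

to $2\mathcal D_{\rm H}(\pi,p)^2$, where $v'$ ranges over the class. This is less than $\gamma/4$ only if $v$ is the unique point of the class with $p^\circ(v)>\gamma/4$.

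The contribution is therefore at least $\gamma/4$ with probability at least $\frac34\cdot\frac{3Q-1}{4Q}\ge\frac38$. Summing over the $bK$ classes gives $\mathbb E\,\mathcal D_{\rm H}(\pi,p)^2\ge3\alpha/64\ge\alpha/25$. $\square$

## References

1. T. Cui, S. Dolgov, O. Zahm, Scalable conditional deep inverse Rosenblatt transports using tensor trains and gradient-based dimension reduction, *J. Comput. Phys.* 485 (2023) 112103. arXiv:2106.04170.
2. T. Cui, S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, *Found. Comput. Math.* 22 (2022) 1863–1922.
3. S. Dolgov, K. Anaya-Izquierdo, C. Fox, R. Scheichl, Approximation and sampling of multivariate probability distributions in the tensor train decomposition, *Stat. Comput.* 30 (2020) 603–625.
4. I. Oseledets, E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, *Linear Algebra Appl.* 432 (2010) 70–88.
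5. A. Liu, A. Moitra, Model stealing for any low-rank language model, *STOC* 2025.
6. S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang, Learning hidden Markov models using conditional samples, *COLT* 2023.
7. M. Langberg, L. Schulman, Universal ε-approximators for integrals, *SODA* 2010.
8. P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.
9. N. Srebro, A. Shraibman, Rank, trace-norm and max-norm, *COLT* 2005.
10. D. Savostyanov, Quasioptimality of maximum-volume cross interpolation of tensors, *Linear Algebra Appl.* 458 (2014) 217–244.
11. C. Haberstich, A. Nouy, G. Perrin, Active learning of tree tensor networks using optimal least-squares, arXiv:2104.13436.
12. Y. Hur, J. Hoskins, M. Lindsey, E. M. Stoudenmire, Y. Khoo, Generative modeling via tensor train sketching, arXiv:2202.11788.
13. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang, Learning the closest product state, arXiv:2411.04283.
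14. C. Cedillo Vayson de Pradenne, J. Cotler, Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148.
15. M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *ICML* 2013.
16. E. Mossel, S. Roch, Learning nonsingular phylogenies and hidden Markov models, *Ann. Appl. Probab.* 16 (2006) 583–614.
17. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
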